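# High-Accuracy Linear Iterations in Doubly Logarithmic Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Every step of a low-precision inner loop adds a rounding error. After $T$ steps these errors swamp the result unless each coordinate carries on the order of $\log T$ bits. We prove that no algorithm that visits the steps once, in order, can avoid this cost. We then show that recomputation reduces it exponentially. Any $T$ steps of a non-expansive linear recurrence can be carried out to inverse-polynomial accuracy, in polynomial time, with $O(\log\log T)$ bits of writable memory per coordinate. The matrices may change at every step, and no condition number enters. The result covers stochastic gradient descent on linear regression, iterated products of contractions, and state-vector simulation of quantum circuits. Our technique, *bit borrowing*, lets every level of a recursive error-averaging scheme work in the same two low-precision registers. Given a read-only random tape it evaluates $T^{2+\epsilon}$ steps for constant accuracy, which is nearly optimal when evaluations are noisy. Without the tape it still runs in polynomial time, with $O(\log\log(dT))$ bits per coordinate in dimension $d$.

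**Keywords:** low-precision training, error accumulation, stochastic rounding, reversible computation, time-space tradeoffs

## 1. Introduction

Narrow number formats make a model cheap to store and to move. They are hardest to use in the inner loop of training, where the model is rounded after every update and the errors pile up.

Aberger et al. (2019) single out this accumulation as what makes low-precision inner loops difficult to understand. Their algorithm, HALP, uses bit centering to make the required precision independent of the target accuracy. The precision still depends on the length of the loop. For condition number $\kappa$, an epoch has $T=\Theta(\kappa)$ steps, and the analysis needs a machine epsilon well below $1/\kappa$.

The same logarithm appears throughout numerical computing. With $b$ bits per coordinate, the error after $T$ steps is about $T2^{-b}$ for biased rounding and $\sqrt T\,2^{-b}$ for unbiased rounding. Compensated summation and master weights move the extra bits to a second array, but do not remove them.

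In this paper we show that, for linear iterations, these bits are not needed. We study recurrences

$$w_t=A_tw_{t-1}+c_t,\qquad \|A_t\|\le 1,\qquad t=1,\dots,T. \tag{1}$$

On linear regression, gradient descent, SGD and the inner loop of SVRG all have this form. We reproduce the exact-arithmetic iterate $w_T$ with $O(\log\log T)$ bits per coordinate. This count includes every vector that the algorithm stores, and there is no high-precision offset or master copy. The price is a polynomial increase in running time (Table 1).

| Method | Bits per coordinate | Step evaluations |
|---|---|---|
| Rounding to nearest | $\log_2T+O(1)$ | $T$ |
| Stochastic rounding | $\frac12\log_2T+O(1)$ | $T$ |
| Savitch-type recomputation | $O(\log\log T)$ | $T^{O(\log\log T)}$ |
| **Bit borrowing, random tape** | $O(\log\log T)$ | $T^{2+\epsilon}$ |
| **Bit borrowing, no tape** | $O(\log\log(dT))$ | $T^{6+\epsilon}$ |

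Table 1: The cost of computing (1) to constant accuracy. Polylogarithmic factors in time, and additive polylogarithmic terms in total memory, are omitted.

The paper makes four contributions.

- In Section 3, we prove that any algorithm that sweeps through the steps once needs about $\frac12\log_2T$ bits per coordinate, whatever its encoding.
- In Section 4, we develop bit borrowing and prove our main result, Theorem 7. We also show that its exponent is nearly optimal for noisy evaluations.
- In Section 5, we remove the need to replay random choices. The hardware may then return a different noisy answer every time.
- In Section 6, we apply the theorems to SGD, to HALP, and to matrix products.

## 2. Related work

Many analyses quantify the error of low-precision SGD (De Sa et al., 2015; Li et al., 2017; Wang and Mahoney, 2026). Stochastic rounding slows error growth from linear to square-root (Connolly et al., 2021). Rounding errors can also be kept in a second buffer (Kahan, 1965; Nikdan et al., 2026). Bit centering (De Sa et al., 2018; Aberger et al., 2019) shrinks them as training converges. Betelu (2020) models the same accumulation in quantum circuit simulation, where the bits per amplitude grow with the logarithm of the gate count. In each case the inner loop visits its steps once, in order.

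The closest work on saving memory by recomputation descends from Savitch (1970). Barnes et al. (1998) use a blockwise version of his recursion for graph reachability. Aaronson and Chen (2017) use one for products of unitary matrices, where each halving of memory multiplies the time by roughly the depth. In polynomial time this saves only a constant factor. Liu et al. (2025) solve linear systems with polynomially bounded integer entries in $O(d\log d)$ bits and ask whether the logarithm can be removed. They do not treat long products. Products of stochastic matrices can be estimated by random walks in very little space. For signed matrices, approximating well-conditioned products is complete for quantum logarithmic space (Fefferman and Remscrim, 2021). We know of no earlier polynomial-time method for (1) that uses $o(\log T)$ bits per coordinate.

Several of our ingredients are known.

- Undoing a computation to reclaim its space goes back to Bennett (1989).
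- Computing in registers that are already full is the idea of Ben-Or and Cleve (1992) and of catalytic computation (Buhrman et al., 2014; Cook and Mertz, 2024; Morrison Orozco et al., 2026). Those algorithms rely on exact algebraic cancellation, which rounding destroys.
- Exactly reversible integer leapfrog steps appear in Levesque and Verlet (1993).
- Writing non-unitary evolution as a mixture of unitary ones is a tool of quantum algorithms (An et al., 2023). Our mixture is a smoothed, discrete form of the triangle-wave identity behind the interpolation formula of Boas (1937).
- Section 5 uses syndromes as in the secure sketches of Dodis et al. (2008).

Our contribution is a recursion in which noisy, rounded computations share their registers at almost no cost per level.

## 3. Error Accumulation

### 3.1 Notation

Norms are Euclidean or spectral. Write $F_t(w)=A_tw+c_t$ for the steps of (1), which act on $\mathbb R^d$. For a set $S$ of coordinates, $w_S$ is the restriction of $w$ to $S$.

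**Assumption 1** *Every $A_t$ has norm at most one. We can read $w_0$, and we know a bound $r\ge\max_{0\le t\le T}\|w_t\|$.*

The bound $r=\|w_0\|+\sum_t\|c_t\|$ is always valid.

**Assumption 2** *Each map $G\in\{F_t,A_t,A_t^\top\}$ has a sampler. It reads a stored vector $w$ and emits, one coordinate at a time, a random vector $\hat G(w)$ with*

$$\mathbf E\,\hat G(w)=G(w),\qquad \|\hat G(w)\|\le C(\|w\|+r).$$

*Here $C\ge2$ is a constant. Different calls use independent randomness.*

Exact evaluation is a sampler, because $\|c_t\|\le2r$. The assumption also allows noise as large as the signal.

We count all writable memory except the internal scratch space of the samplers, which is a few scalars in our applications. As is usual in space complexity, the input is read-only and the output is write-only. An algorithm *with a random tape* may also reread its random choices, and may repeat a sampler call with the same randomness.

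### 3.2 Case Study: One Sweep

A *one-sweep algorithm with $b$ bits per coordinate* keeps a state $M_t$ that takes at most $2^{bd}$ values. The state $M_t$ is an arbitrary function of $M_{t-1}$, the entire map $F_t$, and a random tape. The output is an arbitrary function of $M_{T-1}$, $F_T$ and the tape. This allows any number format and any form of error feedback.

**Theorem 3** *Let $d,T\ge2$, fix a unit vector $w_0$, and let every $c_t$ be zero. Suppose a one-sweep algorithm outputs $\hat w$ with $\mathbf E\|\hat w-w_T\|^2\le1/2$ for all orthogonal $A_1,\dots,A_T$. Then*

$$b\ \ge\ \Big(1-\frac1d\Big)\Big(\frac12\log_2T-1\Big).$$

All proofs are in Appendix A. The theorem says that stochastic rounding is essentially optimal for one sweep.

It also applies to SGD, with $\lfloor T/d\rfloor$ in place of $T$. An SGD step on an example $x$ with label zero and step size $2/\|x\|^2$ is a reflection, and every orthogonal matrix is a product of at most $d$ reflections. To do better, we must revisit earlier steps.

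## 4. Bit Borrowing

**The core idea.** Unbiased errors can be averaged away if this is done before they grow large. So arrange the steps in a tree of fan-out $m$ and depth $D=\log_mT$, and average at every level. Each level needs about $\log m$ bits of precision. If each level keeps its own vector, the total is $D\log m=\log T$ bits, and nothing is gained.

In bit borrowing, all levels use the same two integer registers. A subroutine finds them full. It moves their contents by operations that are exactly invertible and nearly norm-preserving. It then copies out a $1/D$ fraction of the answer and puts the registers back. The costs of the levels now add in the *magnitude* of the registers, whereas before they added in bit length. A magnitude of $\mathrm{poly}(m,D)$ suffices, and both $m$ and $D$ can be polylogarithmic in $T$.

### 4.1 Parameters and Storage

Fix $\epsilon\in(0,1]$, an accuracy $\gamma\in(0,1/2]$ and a failure probability $p\in(0,1/2]$. Hidden constants depend only on $\epsilon$ and $C$. Let $\lambda$ be an integer with $\lambda\ge100\ln(T/(\gamma p))$ and $\lambda\ge\lambda_0$, where $\lambda_0=\lambda_0(\epsilon,C)$ is sufficiently large. Set

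$$m=\lambda^{\lceil50/\epsilon\rceil},\qquad D=\max\{1,\lceil\log_mT\rceil\},\qquad \beta=\frac m{m+1},\qquad \theta=\frac1{m\lambda^7},$$

$$J=\frac{16Dm\lambda^2}{\theta},\qquad R=\frac{\lceil\sqrt d\rceil}{\theta},\qquad R_\ell=\Big(1-\frac{\ell}{2D}\Big)R .$$

Then $D\le\lambda$ and $m^2\le J\le\frac12\lambda^{11}m^2$. We change units so that

$$r=\frac{R}{64DJ\theta}.$$

In these units all stored vectors have integer entries. The ratio $R/r$ is $\lambda^{O(1)}$.

An integer vector with at most $n$ entries and norm at most $W\sqrt n$, for an integer $W\ge1$, fits in

$$O(n\log(2+W))\ \text{bits}. \tag{2}$$

To see this, write each entry as a sum of consecutive words of magnitude at most $W$, with a continuation flag on each word. The $\ell_1$ norm is at most $Wn$, so $2n$ words suffice.

We split the coordinates into $D$ *blocks* of size at most $\lceil d/D\rceil$. We pad the recurrence with identity maps to length $m^D\le mT$.

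For an interval $I=(s,t]$, let $F_I=F_t\circ\cdots\circ F_{s+1}$, with linear part $A_I$. Then

$$\|A_I\|\le1,\qquad \|F_I(0)\|=\|w_t-A_Iw_s\|\le2r. \tag{3}$$

The *level-$\ell$ maps* are $F_I$, $A_I$ and $A_I^\top$ for the intervals $I=(im^\ell,(i+1)m^\ell]$. For $\ell\ge1$, each is a composition of $m$ maps of level $\ell-1$. The linear part of a level-$\ell$ map, and its transpose, are again level-$\ell$ maps.

### 4.2 Applying a Contraction in Full Registers

A contraction loses information, while our operations must be invertible and nearly orthogonal. We reconcile the two by rotating one register into the other for a random length of time. The next lemma gives the distribution of that time.

**Lemma 4** *There are dyadic rationals $a_j$, for $0\le j\le4m\lambda/\theta$, computable in time $\lambda^{O(1)}$, such that $\sum_j|a_j|=1$, $\sum_jj|a_j|\le4\lambda/\theta$, and*

$$\Big|\theta\sum_ja_j\frac{\sin j\phi}{\sin\phi}-\beta\Big|\le6\beta e^{-\lambda}\qquad\text{for }0\le\phi\le2\arcsin(\theta/2).$$

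*At $\phi=0$ the ratio of sines means $j$.*

Let $H(w)=Bw+c$ with $\|B\|\le1$. The *transfer* for $H$ acts on two registers $(u,v)$ as follows.

1. Draw a duration $j$ with probability $|a_j|$, and an independent uniform sign $\varsigma$. Set $v\leftarrow\varsigma v$.
2. Repeat $j$ times the pair of *shears*
$$v\leftarrow v+\theta H(u),\qquad u\leftarrow u-\theta B^\top v.$$
3. Set $(u,v)\leftarrow(\operatorname{sgn}(a_j)\,v,\ u)$.

A shear does not change the register that it reads. We can therefore carry it out as $D$ *block updates*, one for each block of the register that it writes.

**Lemma 5** *In exact arithmetic, the following hold.*

*(i) After a transfer for $H$, the first register has expectation $\beta(I+\Xi)H(u)$, whatever $v$ was. The matrix $\Xi$ depends only on $B$, and $\|\Xi\|\le6e^{-\lambda}$.*

*(ii) Fix the durations and signs of $m$ successive transfers. The linear part of any consecutive run of their operations has norm at most $1+1/(16D)$.*

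### 4.3 The Recursion

Algorithm 1 estimates one block of $G(u)$ for a level-$\ell$ map $G$. It runs $m$ transfers, and each of their block updates makes one call to the level below. The many small shears average out the errors of these calls. Every call has its own segment of the random tape, addressed by its position in the call tree. An abort ends the whole computation.

---

**Algorithm 1** $\mathrm{Read}_\ell(G,u,S)$

**given:** a level-$\ell$ map $G$, a register $u$, and a block $S$. The other register is called $v$.

1. **If** $\ell=0$: call the sampler for $G$ on $u$, round the coordinates in $S$ to neighboring integers without bias, and **return** them.
2. Write $G=G_m\circ\cdots\circ G_1$ with maps of level $\ell-1$. Let $B_i$ be the linear part of $G_i$, and let $H_i(w)=B_iw+\beta^{i-1}G_i(0)$.
3. Draw the *schedule*: the durations $j_i$ and the signs of $m$ independent transfers. **Abort** if $2D\sum_ij_i>J$.
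4. Run the transfers for $H_1,\dots,H_m$, using Algorithm 2 for each block update.
5. With probability $\beta^{-m}/3$ set $Y\leftarrow3u_S$. Otherwise set $Y\leftarrow0$.
6. Undo the operations of line 4 in reverse order, and **return** $Y$.

---

**Algorithm 2** The block update $v_S\leftarrow v_S+\theta H_i(u)_S$ at level $\ell$

1. Copy $v_S$ to this level's buffer, and set $v_S\leftarrow0$.
2. Let $G'=G_i$ with probability $\beta^{i-1}$, and $G'=B_i$ otherwise. Set $Y\leftarrow\mathrm{Read}_{\ell-1}(G',u,S)$.
3. Draw $\omega$ uniformly from $\{0,\theta,\dots,1-\theta\}$. Set $\Delta\leftarrow\lfloor\theta Y+\omega\rfloor$, entrywise.
4. Set $v_S\leftarrow\text{buffer}+\Delta$. **Abort** if $\|(u,v)\|>R_{\ell-1}$.

For the update $u_S\leftarrow u_S-\theta(B_i^\top v)_S$, exchange the roles of the registers, take $G'=B_i^\top$, and subtract $\Delta$.

To **undo** an update, repeat it with the same tape and the opposite sign in line 4.

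---

Line 1 of Algorithm 2 is what makes undoing exact. The noise of the inner call depends on both registers, including the block that is about to change. Clearing that block ensures that the inner call sees the same input when it is repeated.

Let $\eta_\ell=J^{7\ell}e^{-\lambda}$. Since $J\le m^3$ and $T\le e^{\lambda/100}$, for $\ell\le D$ we have

$$\eta_\ell\le(mT)^{21}e^{-\lambda}\le e^{-\lambda/2}. \tag{4}$$

**Lemma 6** *Let $0\le\ell\le D$. Start $\mathrm{Read}_\ell(G,u,S)$, with fresh randomness, on integer registers with $\|(u,v)\|\le R_\ell$. Let $Y$ be its result, taken to be zero if it aborts. The call aborts with probability at most $\eta_\ell$, and otherwise restores both registers exactly. Moreover,*

$$\|Y\|\le2CR,\qquad \|\mathbf EY-G(u)_S\|\le\eta_\ell R.$$

A single call at level $D$ is very noisy, but it is bounded and almost unbiased. Averaging such calls gives the main theorem.

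**Theorem 7** *Fix $\epsilon\in(0,1]$, and suppose Assumptions 1 and 2 hold. There is an algorithm with a random tape that, with probability at least $1-p$, outputs $\hat w$ with $\|\hat w-w_T\|\le\gamma r$. For $\lambda=O(\log(T/(\gamma p)))$, it uses*

$$O(d\log\lambda)+\lambda^{O(1)}\ \text{ bits of writable memory}$$

*and at most $T^{2+\epsilon}\gamma^{-2}\lambda^{O(1)}$ sampler calls. The rest of its running time is at most $\tilde O(d)$ times this bound.*

Once $d$ exceeds a fixed power of $\lambda$, this is $O(\log\log(T/(\gamma p)))$ bits per coordinate. For noisy samplers, the running time is close to the best possible even with unlimited memory.

**Proposition 8** *Let $\gamma\le1/8$. An algorithm that uses the samplers as black boxes, and achieves error $\gamma r$ with probability $2/3$ under Assumptions 1 and 2, needs $\Omega(T^2/\gamma^2)$ sampler calls in the worst case.*

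## 5. Bit Borrowing Without a Random Tape

Replay is not available when samples come from a stream or when the noise is physical. It is also not part of the standard model of randomized space. In this section we undo an update using a new, independent estimate. If both estimates are accurate, their rounded values differ in few coordinates, and a short checksum repairs the difference.

We now require $\lambda\ge100\ln(dT/(\gamma p))$, and set

$$K=J^2\lambda^6,\qquad \nu=\frac1{J\lambda^2},\qquad \bar s=2\nu d+2,\qquad s=\lambda+\lceil3\bar s\rceil .$$

Let $Q$ be the power of two in $(d,2d]$, and let $P$ be a prime in $(2d+4,4d+8]$. The *syndrome* of an integer vector $\Delta$ is the list of sums $\sum_i\Delta_i\,i^n\bmod P$ for $0\le n<2s$.

We use standard Reed–Solomon decoding (Forney, 1965; Massey, 1969). A vector in $\mathbb F_P^d$ with at most $s$ nonzero entries can be recovered from its syndrome in polynomial time, with storage for $O(s)$ field elements.

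Algorithm 2 changes as follows.

- **Update.** Repeat line 2 independently $K$ times, and let $\bar Y$ be the average. Draw $\lambda$-wise independent numbers $\omega_i$, each uniform on $\{0,1/Q,\dots,1-1/Q\}$. They are the values of a random polynomial of degree less than $\lambda$ over $\mathbb F_Q$. Draw one more number $\omega'$, uniform on the multiples of $\theta/(KQ)$ in $[0,1/Q)$. Use the increment $\Delta_i=\lfloor\theta\bar Y_i+\omega_i+\omega'\rfloor$. Store the polynomial and the syndrome of $\Delta$.
- **Undo.** Clear the block as before and compute a new average $\bar Y'$. Set $\Delta'_i=\lfloor\theta\bar Y_i'+\omega_i\rfloor$. Decode $\Delta-\Delta'$ from the difference of the two syndromes, taking residues of least absolute value. Reverse the increment $\Delta$ and discard the stored record.

**Theorem 9** *Theorem 7 holds without a random tape, with $\lambda=O(\log(dT/(\gamma p)))$ and at most $T^{6+\epsilon}\gamma^{-2}\lambda^{O(1)}$ sampler calls. The rest of the running time is polynomial in $d$, $T$, $1/\gamma$ and $\lambda$.*

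## 6. Learning Using Bit Borrowing

**Matching full-precision SGD.** Our first application reproduces the very model that exact SGD would return. Since it needs no strong convexity, it also applies to overparameterized problems and to early stopping.

**Corollary 10** *Consider SGD on linear regression,*

$$w_t=w_{t-1}-\alpha_t(x_t^\top w_{t-1}-y_t)x_t,$$

*for any readable sequence of examples and step sizes with $0\le\alpha_t\|x_t\|^2\le2$. Given $r\ge\max_t\|w_t\|$, we can output $w_T$ to within $\gamma r$, with probability $0.99$, in time $\mathrm{poly}(d,T,1/\gamma)$. The memory used is*

$$O(d\log\log(dT/\gamma))+\mathrm{polylog}(dT/\gamma)$$

*bits, plus the scratch space for one dot product.*

**HALP.** The same method runs an epoch in the host-accelerator model of Aberger et al. (2019).

**Corollary 11** *Let $f$ be a $\mu$-strongly convex linear regression loss with $\|x_i\|^2\le L$, and let $\kappa=L/\mu$. There is a bit-centered algorithm whose offsets satisfy*

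$$\mathbf E\|\nabla f(o_k)\|\le(3/4)^k\|\nabla f(o_0)\|.$$

*In each epoch the host computes one full gradient. The accelerator has a random tape, samples $\mathrm{poly}(\kappa)$ examples, and streams its update to the host. It uses $O(d\log\log\kappa)+\mathrm{polylog}(\kappa)$ bits and a constant number of scalars.*

We do not claim that this corollary is optimal. A fixed Hessian has spectral structure that our method ignores.

**Matrix products.** The theorems also apply outside training.

**Corollary 12** *Given $\mathrm{poly}(d)$ matrices of size $d\times d$ and norm at most one, with $O(\log d)$-bit fixed-point entries, their product can be output to entrywise error $1/\mathrm{poly}(d)$ in randomized polynomial time with $O(d\log\log d)$ bits of work space.*

*With a random tape, the state vector of a quantum circuit with $T$ gates can be output to error $1/\mathrm{poly}(T)$ using $\mathrm{poly}(T)$ gate applications. This takes $O(\log\log T)$ bits per amplitude, plus $\mathrm{polylog}(T)$ bits and the scratch space for one gate.*

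## 7. Conclusion

We showed that the $\log T$ bits spent on accumulated rounding error are necessary for a single sweep, and that polynomial recomputation reduces them to $O(\log\log T)$ for every non-expansive linear recurrence. The result concerns memory. Its constants are far too large for practice, and it gives no speedup.

Three questions remain open. We have not proved that $\log\log T$ bits are necessary in polynomial time. We do not handle recurrences, such as momentum methods, whose individual steps can expand although their products stay bounded. Finally, our averaging relies on linearity, and we make no claim about nonlinear training trajectories.

## Appendix A. Proofs

We use the following inequality of Pinelis (1994, Theorem 3.5). If $X_1,\dots,X_n$ are martingale differences in a Euclidean space and $\|X_i\|\le a$, then

$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge t\Big]\le2\exp\big(-t^2/(2na^2)\big). \tag{5}$$

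Inequalities between the parameters are understood for $\lambda\ge\lambda_0$.

**Proof of Theorem 3** We begin with a geometric fact. For $\tau\le1$, the unit vectors at distance less than $\tau$ from a given point form at most a $\tau^{d-1}/2$ fraction of the sphere. Indeed, they lie in a cap of angular radius $\arcsin\tau$. Integrating over $\xi\in\mathbb R^{d-1}$, the area of this cap is

$$\int_{\|\xi\|<\tau}\frac{d\xi}{\sqrt{1-\|\xi\|^2}}\le\tau^{d-1}\int_{\|\xi\|<1}\frac{d\xi}{\sqrt{1-\|\xi\|^2}},$$

and the last integral is the area of a hemisphere.

Fix the tape, and let the $A_t$ be independent Haar orthogonal matrices. Define

$$\bar w_t=\mathbf E[w_t\mid M_t],\qquad X_t=A_t\bar w_{t-1}=\mathbf E[w_t\mid M_{t-1},A_t].$$

Then $\bar w_t=\mathbf E[X_t\mid M_t]$, so

$$\mathbf E\|\bar w_t\|^2=\mathbf E\|\bar w_{t-1}\|^2-\mathbf E\|X_t-\bar w_t\|^2.$$

Given $M_{t-1}$, the vector $X_t$ is uniform on the sphere of radius $\|\bar w_{t-1}\|$, while $\bar w_t$ takes at most $2^{bd}$ values. Take $\tau=2^{-bd/(d-1)}$. By the geometric fact, $\|X_t-\bar w_t\|\ge\tau\|\bar w_{t-1}\|$ with conditional probability at least $1/2$. Hence

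$$\mathbf E\|\bar w_t\|^2\le(1-\tau^2/2)\,\mathbf E\|\bar w_{t-1}\|^2.$$

The best possible output is $X_T$. Its mean squared error is

$$1-\mathbf E\|\bar w_{T-1}\|^2\ge1-e^{-(T-1)\tau^2/2}.$$

This holds for every tape, so the hypothesis forces $(T-1)\tau^2\le2\ln2$. Therefore $T\tau^2\le4$, which rearranges to the claim. ∎

**Proof of Lemma 4** The square wave has Fourier series

$$\operatorname{sgn}\cos x=\frac4\pi\sum_{i\text{ odd}}(-1)^{(i-1)/2}\frac{\cos ix}{i}.$$

Average it over a Gaussian shift of $x$ with variance $1/(2m^2\lambda)$. This multiplies the $i$th term by $e^{-i^2/(4m^2\lambda)}$. The shift has magnitude at least $1/m$ with probability at most $2e^{-\lambda}$. So the average is within $4e^{-\lambda}$ of $1$ when $|x|\le\pi/2-1/m$.

The terms with $i>2m\lambda$ contribute at most

$$\frac4\pi\sum_{i>2m\lambda}\frac{e^{-i/(2m)}}{i}\le\frac{4e^{-\lambda}}{\pi\lambda}\le e^{-\lambda}.$$

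Dropping them leaves

$$\Psi(x)=\frac4\pi\sum_{i\text{ odd},\ i\le2m\lambda}\psi_i\cos ix,\qquad |\psi_i|\le\frac1i,$$

with $|\Psi(x)-1|\le5e^{-\lambda}$ for $|x|\le\pi/2-1/m$.

Choose an integer $q$ with

$$\frac\pi2-\frac1m-4\theta\ \le\ q\theta\ \le\ \frac\pi2-\frac1m-2\theta.$$

Every $\phi$ in the lemma is at most $\theta(1+\theta)$, so $q\phi\le\pi/2-1/m$. We also have

$$\theta(q-1)\ge\frac\pi2-\frac1m-5\theta\ge\frac{\beta\pi}2.$$

For odd $i\le2m\lambda$, define

$$a_{iq\pm1}=\frac{2\beta}{\pi\theta}\cdot\frac{\psi_i}{iq\pm1},$$

and let $a_j=0$ for all other $j\ge1$. These indices are distinct, positive and at most $4m\lambda/\theta$. The product formula for cosines gives

$$\theta\sum_jja_j\cos j\phi=\beta\cos\phi\;\Psi(q\phi).$$

Integrating from $0$ to $\phi$,

$$\Big|\theta\sum_ja_j\sin j\phi-\beta\sin\phi\Big|\le5\beta e^{-\lambda}\sin\phi.$$

Since $iq\pm1\ge i(q-1)$ and $\sum_{i\text{ odd}}i^{-2}=\pi^2/8$,

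$$\sum_{j\ge1}|a_j|\le\frac{\beta\pi}{2\theta(q-1)}\le1,\qquad \sum_jj|a_j|\le\frac4{\pi\theta}\sum_{i\le2m\lambda}\frac1i\le\frac{4\lambda}\theta.$$

Finally, replace each $a_j$ by a dyadic rational of no larger magnitude that is within $e^{-2\lambda}$ of it. Because $|\sin j\phi/\sin\phi|\le j$, this changes the expression in the lemma by at most $\lambda^{O(1)}e^{-2\lambda}\le\beta e^{-\lambda}$. Set $a_0=1-\sum_{j\ge1}|a_j|$, which does not affect that expression. There are $\lambda^{O(1)}$ coefficients, each an elementary expression needed to $O(\lambda)$ bits. ∎

**Proof of Lemma 5** (i) Let $(u_n,v_n)$ be the registers after $n$ pairs of shears, so that $u_0=u$ and $v_0=\varsigma v$. Then

$$v_{n+1}-v_n=\theta H(u_n),\qquad H(u_{n+1})-H(u_n)=-\theta BB^\top v_{n+1}.$$

It follows that

$$v_{n+2}=(2I-\theta^2BB^\top)v_{n+1}-v_n.$$

Averaging over $\varsigma$ gives the solution of this recurrence with initial values $0$ and $\theta H(u)$.

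Consider an eigenspace of $BB^\top$ with eigenvalue $\sigma^2\in[0,1]$. Write $2-\theta^2\sigma^2=2\cos\phi$, so that $\phi=2\arcsin(\theta\sigma/2)$. On this eigenspace, the solution at time $j$ is $\theta\sin(j\phi)/\sin\phi$ times the component of $H(u)$. Multiply by $\operatorname{sgn}(a_j)$, average over $j$, and apply Lemma 4.

(ii) Consider the linear parts, and define

$$\mathcal Q_\pm(u,v)=\|u\|^2+\|v\|^2\pm\theta\,v^\top Bu.$$

Expanding the squares shows that

$$\mathcal Q_-(u,\,v+\theta Bu)=\mathcal Q_+(u,v),\qquad \mathcal Q_+(u-\theta B^\top v,\,v)=\mathcal Q_-(u,v).$$

So a full pair of shears preserves $\mathcal Q_+$. This form lies between $1-\theta/2$ and $1+\theta/2$ times $\|(u,v)\|^2$. Any number of full pairs within one transfer therefore has norm at most $1+\theta$.

A run of block updates within a single shear also has norm at most $1+\theta$. Sign changes and exchanges are orthogonal. Apart from those, a run within one transfer consists of at most two whole or partial shears, then some full pairs, then at most two more whole or partial shears. Across $m$ transfers the norm is thus at most

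$$(1+\theta)^{5m}\le e^{5\lambda^{-7}}\le1+\frac1{16D}.\qquad∎$$

**Proof of Lemma 6** We use induction on $\ell$. At level zero the result is unbiased, and its norm is at most $C(R+r)+\sqrt d\le2CR$. The registers are not modified. Now let $\ell\ge1$.

*Restoration.* Suppose line 4 of Algorithm 1 finishes. When an update is undone, all later operations have already been undone. After its block is cleared, the registers are therefore exactly those that its inner call first saw. The tape is also the same. The inner call returns the same value without aborting, and the increment is reversed exactly.

The norm checks give $\|Y\|\le3R\le2CR$.

*An auxiliary process.* Condition on the schedule. Let $\Phi_1,\Phi_2,\dots$ be the exact affine maps of the operations in line 4. Starting from $Z_0=(u,v)$, we define

$$Z_n=\Phi_n(Z_{n-1})+e_n.$$

Suppose the schedule passes line 3 and all of $Z_0,\dots,Z_{n-1}$ have norm at most $R_{\ell-1}$. Then $Z_n$ is the result of the actual operation, without the final norm check. An inner call that aborts is treated as having restored the registers and returned zero. In all other cases we set $e_n=0$. This process agrees with the algorithm unless the algorithm aborts.

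Only block updates can have $e_n\ne0$, and at most $J$ of them do. In each such update the inner call has fresh randomness, an intact source register, and registers of norm at most $R_{\ell-1}$. The random choice of $G'$ has the required map as its mean. The rounding in line 3 of Algorithm 2 is unbiased, with error at most $\sqrt d\le\theta R$. By (3), the exact value being estimated has norm at most $2R$. The induction hypothesis now gives

$$\|e_n\|\le\theta R+\theta(2CR+2R)\le4C\theta R,\qquad \big\|\mathbf E[e_n\mid\text{past}]\big\|\le\theta\eta_{\ell-1}R. \tag{6}$$

Let $\Gamma_{i,n}$ be the linear part of $\Phi_n\circ\cdots\circ\Phi_{i+1}$. It is determined by the schedule, and $\|\Gamma_{i,n}\|\le1+1/(16D)\le2$ by Lemma 5. Unrolling the recurrence,

$$Z_n=\Gamma_{0,n}Z_0+\sum_{i\le n}\Gamma_{i,n}\Phi_i(0)+\sum_{i\le n}\Gamma_{i,n}e_i. \tag{7}$$

By (3), $\|\Phi_i(0)\|\le2\theta r$ for a block update. For the other operations $\Phi_i(0)=0$.

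*The probability of aborting.* The variables $X_i=j_i\theta/(4m\lambda)$ are independent and lie in $[0,1]$. By Lemma 4 their means sum to at most one, so $\mathbf E\exp(\sum_iX_i)\le e^{e-1}$. Line 3 aborts only if $\sum_iX_i>2\lambda$, which has probability at most $e^{-\lambda}$.

Now fix a schedule that passes line 3, and an index $n$. We bound the terms of (7).

- The first term has norm at most $R_\ell+R/(16D)$.
- The second has norm at most $4J\theta r=R/(16D)$.
- The conditional means in the third contribute at most $2J\theta\eta_{\ell-1}R\le R/(16D)$, by (4).
- The rest of the third is a sum of at most $J$ martingale differences of norm at most $16C\theta R$.

Since $J\theta^2=16D\lambda^{-5}$, inequality (5) shows that the last sum has norm above $R/(16D)$ with probability at most

$$2\exp\Big(-\frac1{2^{17}C^2D^2J\theta^2}\Big)=2\exp\Big(-\frac{\lambda^5}{2^{21}C^2D^3}\Big)\le2e^{-\lambda}.$$

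Outside this event, $\|Z_n\|\le R_\ell+R/(4D)\le R_{\ell-1}$. Take a union bound over the block updates and their inner calls. The probability $p_\ell$ of aborting satisfies

$$p_\ell\le(1+2J)e^{-\lambda}+J\eta_{\ell-1}\le J^5\eta_{\ell-1}\le\eta_\ell. \tag{8}$$

*The bias.* Let $\bar u_i$ be the mean of the first register after $i$ exact transfers, taken over all schedules. By Lemma 5 and the definition of $H_i$,

$$\beta^{-i}\bar u_i=(I+\Xi_i)\,G_i\big(\beta^{-(i-1)}\bar u_{i-1}\big).$$

Each $G_i$ is non-expansive, and $\|G_i\circ\cdots\circ G_1(u)\|\le2R$ by (3). Induction on $i$ gives

$$\|\beta^{-m}\bar u_m-G(u)\|\le\big((1+6e^{-\lambda})^m-1\big)\,2R\le24me^{-\lambda}R. \tag{9}$$

Let $Y'$ be the result of applying line 5 to the final state of the auxiliary process. By (6), (7) and $\beta^{-m}<3$,

$$\|\mathbf EY'-\beta^{-m}(\bar u_m)_S\|\le6J\theta\eta_{\ell-1}R. \tag{10}$$

Every schedule, including one that fails line 3, has at most $mJ$ block updates. So (7) gives the sure bound

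$$\|Y'\|\le6\,(R+2mJ\theta r+4CJ\theta R)\le JR.$$

We have $Y=Y'$ unless the call aborts, in which case $Y=0$. Hence $\|\mathbf EY-\mathbf EY'\|\le JRp_\ell$. Combining this with (8), (9) and (10),

$$\|\mathbf EY-G(u)_S\|\le(J^6+6J\theta+24m)\,\eta_{\ell-1}R\le\eta_\ell R.\qquad∎$$

**Proof of Theorem 7** Cut each block into $\lambda$ *pieces* of size at most $\lceil d/\lambda\rceil$. There are at most $\lambda^2$ pieces, and we output them one after another.

For a piece inside block $S$, run

$$N_0=\big\lceil128C^2\lambda^3(R/(\gamma r))^2\big\rceil=\gamma^{-2}\lambda^{O(1)}$$

independent trials. A trial loads an unbiased rounding of $w_0$ into $u$, sets $v=0$, and calls $\mathrm{Read}_D(F_{(0,m^D]},u,S)$. We output the average of the results on the piece.

*Accuracy.* Each trial starts with norm at most $r+\sqrt d\le R/2=R_D$, so Lemma 6 applies. The map $F_{(0,m^D]}$ is affine and sends $w_0$ to $w_T$. By (4), the bias of a trial is at most $e^{-\lambda/2}R\le\gamma r/(2\lambda)$.

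By (5) with $a=4CR$, the average is within $\gamma r/(2\lambda)$ of its mean, except with probability $2e^{-\lambda}$. Each piece then has error at most $\gamma r/\lambda$. The pieces are orthogonal, so the total error is at most $\gamma r$.

The probability of any abort or large deviation is at most

$$\lambda^2\big(N_0e^{-\lambda/2}+2e^{-\lambda}\big)\le e^{-\lambda/100}\le p.$$

*Memory.* The two registers have norm $O(R)=\lambda^{O(1)}\sqrt d$, so by (2) they take $O(d\log\lambda)$ bits.

At most $D+1$ calls are active at once. Each holds a constant number of blocks of norm $O(R)$. By (2), each block takes $O(\lceil d/D\rceil\log\lambda)$ bits. Each call also holds $\lambda^{O(1)}$ bits for its schedule, counters and tape address.

The running sum for the current piece has norm $O(N_0R)$, so it takes $O(\lceil d/\lambda\rceil\lambda)=O(d+\lambda)$ bits. The total is $O(d\log\lambda)+\lambda^{O(1)}$.

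*Time.* Including the undo phase, a call makes at most $2J\le m^{2+\epsilon}$ inner calls. The number of calls at all levels is thus

$$O\big(\lambda^2N_0(mT)^{2+\epsilon}\big)=T^{2+\epsilon}\gamma^{-2}\lambda^{O(1)}.$$

Apart from its inner calls, each call does $\tilde O(d)\lambda^{O(1)}$ work. ∎

**Proof of Proposition 8** Take $d=1$, $w_0=r=1$, $c_t=0$, and $A_t=a$ for all $t$, where $a$ is either $1$ or $1-4\gamma/T$. Each sampler returns $2\chi w$, where $\chi$ is a Bernoulli variable with mean $a/2$.

In the first case $w_T=1$. In the second, $w_T\le e^{-4\gamma}<1-2\gamma$. A successful algorithm therefore tells the two cases apart.

A new call reveals at most one Bernoulli variable, and a replayed call reveals no new one. The two Bernoulli laws have Kullback–Leibler divergence $O(\gamma^2/T^2)$. The claim follows from Pinsker's inequality. ∎

**Proof of Theorem 9** We check that Lemma 6 still holds. For the analysis, count an incorrect decoding as an abort. The algorithm cannot detect one, so it also halts if it would exceed its memory bound.

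The sum $\omega_i+\omega'$ is uniform on the multiples of $\theta/(KQ)$ in $[0,1)$, and $\theta\bar Y_i$ is a multiple of $\theta/K$. So the new rounding is unbiased, with error less than one in each coordinate. Averaging preserves the bounds on the norm and bias of the inner calls. Hence (6) is unchanged, and only (8) needs a new proof.

Continue the auxiliary process through the undo phase, restoring the registers correctly after every update. Fix an update, and condition on the registers at its start. The inner calls that undo it see the same registers as the original calls, with new randomness. Thus $\bar Y$ and $\bar Y'$ are independent and identically distributed, and they are independent of the $\omega_i$ and $\omega'$. By (5),

$$\Pr\big[\|\bar Y-\bar Y'\|>\nu R\big]\le2\exp\big(-K\nu^2/(32C^2)\big)\le2e^{-\lambda}.$$

Outside this event, $\theta\|\bar Y-\bar Y'\|_1\le\sqrt d\,\theta\nu R\le2\nu d$.

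Condition also on such $\bar Y,\bar Y'$ and on $\omega'$. The events $\Delta_i\ne\Delta_i'$ are $\lambda$-wise independent. The $i$th has probability at most $\theta|\bar Y_i-\bar Y_i'|+2/Q$, so these probabilities sum to at most $\bar s$. Let $X$ be the number of these events that occur. Then

$$\Pr[X\ge s]\le\frac{\mathbf E\binom X\lambda}{\binom s\lambda}\le\Big(\frac{\bar s}{s-\lambda}\Big)^\lambda\le e^{-\lambda}.$$

Also $|\Delta_i-\Delta_i'|\le d+2<P/2$. So the decoding is correct except with probability $3e^{-\lambda}$.

Each update and its undoing make $2K\le2J^3$ inner calls. In place of (8) we obtain

$$p_\ell\le(1+2J)e^{-\lambda}+J\big(2K\eta_{\ell-1}+3e^{-\lambda}\big)\le J^5\eta_{\ell-1}.$$

This is the same bound as before. The rest of Lemma 6, and the accuracy argument of Theorem 7, go through unchanged.

At most $DJ$ records are stored at once. Each takes $O(s\lambda)$ bits, because $\log P$ and $\log Q$ are $O(\lambda)$. Since $DJ\nu\lambda\le1$, together they take $O(d)+\lambda^{O(1)}$ bits. The sums used for averaging are blocks of norm $\lambda^{O(1)}R$, which fit within the earlier memory bound.

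Finally, a call makes at most $2KJ\le\lambda^{39}m^6\le m^{6+\epsilon}$ inner calls. This gives the stated number of sampler calls. ∎

**Proof of Corollaries 10 and 12** For SGD, $A_t=I-\alpha_tx_tx_t^\top$ is symmetric with eigenvalues in $[-1,1]$. After one dot product, the coordinates of $A_tw$ or $F_t(w)$ can be emitted one at a time. Apply Theorem 9.

For explicit matrices, one coordinate of $A_tw$ or $A_t^\top w$ can be computed exactly with $O(\log d)$ bits of scratch space. Apply Theorem 9 to each standard basis vector, with $r=1$ and $p=1/(100d)$. All probabilities used are rational, so they can be sampled from fair coins by rejection. A polynomial time limit on this sampling adds negligible failure probability.

A quantum gate is an orthogonal map on the real and imaginary parts of the amplitudes, and its transpose is the inverse gate. Apply Theorem 7 with $r=1$. ∎

**Proof of Corollary 11** Let $\Sigma$ be the Hessian of $f$, and let $g=\nabla f(o)$ at the current offset. The host sends a rounded vector $\tilde g$ with $\|\tilde g-g\|\le\|g\|/8$. By (2), this takes $O(d)$ bits and a scale factor.

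The accelerator applies Theorem 7 to

$$\delta_t=(I-\Sigma/L)\delta_{t-1}-\tilde g/L,\qquad\delta_0=0,$$

with $T=\lceil3\kappa\rceil$, $r=\|\tilde g\|/\mu$, $\gamma=1/(8\kappa)$ and $p=1/2$. Assumption 1 holds because

$$\delta_t=-\big(I-(I-\Sigma/L)^t\big)\Sigma^{-1}\tilde g.$$

Replacing $\Sigma$ by $x_ix_i^\top$ for a uniformly random example gives the samplers.

When the algorithm succeeds, its output $\hat\delta$ satisfies

$$\|\nabla f(o+\hat\delta)\|\le\|g-\tilde g\|+\|(I-\Sigma/L)^T\tilde g\|+L\gamma r\le\tfrac18\|g\|+\big(e^{-3}+\tfrac18\big)\tfrac98\|g\|\le\tfrac12\|g\|.$$

The host accepts the new offset only if the gradient norm has not increased. So the expected gradient norm after an epoch is at most $3/4$ of its previous value. ∎
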